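# Smoothness thresholds for shape calculus by dilations: the Hölder exponents 1/3 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boundary integral can be differentiated by transforming the domain, by dilating its boundary, or by perturbing a level-set function. For smooth data, the three approaches give the same formula. This article shows that they require different amounts of smoothness and determines these amounts on the Hölder scale. Transformations need only a Lipschitz boundary. Under uniform dilation, the derivative exists for all domains of class $C^{1,\theta}$ if and only if $\theta>1/3$. Under smooth perturbations of a level-set function of class $C^{1,\theta}$, the threshold is $\theta>1/2$, and at $\theta=1/2$ even a ball can be given a wrong one-sided derivative. The same thresholds hold for the compliance of a Robin problem. The exponent $1/2$ also limits the exact shape calculus for piecewise-linear level-set functions. On every shape-regular, quasi-uniform mesh family in two or three dimensions, and for every smooth domain, a level-set error $O(h^{1+\theta})$ can change the derivative of the perimeter by order $h^{2\theta-1}$. For $\theta>1/2$, this rate is sharp. Interpolating the exact signed distance function does not restore the exponent $1/3$, as a planar example on a uniform mesh shows.

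## 1 Introduction

A shape derivative is a derivative along a path of domains, and such a path can be laid out in several ways. The classical choice is to transform the domain [6]. Delfour [5] proposed instead to dilate the boundary, that is, to pass to parallel surfaces. Berggren [1] localized this construction by perturbing a level-set function, and he obtained exact derivative formulas for piecewise-linear level-set functions on a fixed mesh.

For smooth data, all these paths lead to Hadamard's formula for the derivative of a boundary integral. Two questions about less regular data are left open in [1]. The formula for Delfour dilations [1, (5.6)] is stated under a smoothness assumption that is not specified. The discrete formula [1, Thm. 6.11] is matched term by term with Hadamard's formula, but no condition is given under which it converges. Derivatives along transformations exist on Lipschitz boundaries and converge whenever the boundaries and their normals do, so one might hope that dilations can be taken equally far.

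The purpose of this article is to show that they cannot, and to locate the limits. For a boundary integral with a smooth integrand, the outcome is as follows.

| Domain path | Sufficient | Not sufficient |
|---|---|---|
| Transformation (classical) | Lipschitz boundary | |
| Delfour dilation | boundary in $C^{1,\theta}$, $\theta>1/3$ | boundary in $C^{1,1/3}$ |
| Smooth perturbation of a level-set function $\phi$ | $\phi\in C^{1,\theta}$, $\theta>1/2$ | $\phi\in C^{1,1/2}$, even for a ball |
| Its discretization, with smooth $\phi$ and quasi-uniform meshes | level-set error $O(h^{3/2+\varepsilon})$ | level-set error $O(h^{3/2})$ |

In the last row, the question is convergence to the continuous derivative; Berggren's formula is exact on each mesh in both cases. The two continuous thresholds carry over to a model problem with a state equation. Between them, for $1/3<\theta<1/2$, we find planar domains whose perimeter has the Delfour derivative $-2\pi$, while the exact discrete derivative at the interpolated signed distance function tends to $+\infty$ along a sequence of uniform meshes.

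The exponents have a simple origin. A corrugation of wavelength $\ell$ and height $\ell^{1+\theta}$ adds an area of order $\ell^{2\theta}$. A smooth transformation carries the corrugation along. A Delfour dilation flattens it once the distance $t$ exceeds its radius of curvature $\ell^{1-\theta}$. Neighboring level sets of a general function are less tightly coupled, and the corrugation may come or go already at $t\approx\ell$. The corresponding difference quotients are of order $\ell^{3\theta-1}$ and $\ell^{2\theta-1}$.

Berggren's calculus has been extended to boundaries that meet the hold-all boundary [17], to several level-set functions [16], and to manifolds [14]. Gangl and Gfrerer [9] combine discrete shape and topological derivatives. These contributions concern exact formulas on a given mesh. Laurain [12] treats perturbations of smooth level-set functions, and Gross and Reusken [10] estimate the error in the transformation derivative of the area on discrete level sets. For parallel sets, Federer's Steiner formula [7] covers $C^{1,1}$ boundaries. Hug, Last, and Weil [11] and Rataj and Winter [15] treat general closed sets and relate the surface area to the derivative of the volume. Here it is the surface area itself that is differentiated, at distance zero. I have not found the thresholds above in this literature.

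Several ideas are borrowed. Balancing a mollification scale is the method of Constantin, E, and Titi [3] for Onsager's exponent $1/3$, which also occurs for the planar eikonal equation [4]. The exponent $1/2$ is Young's threshold [18] for multiplying a Hölder function by the derivative of another. Lemma 5.1 is a calibration identity, close to the integration by parts in [1, § 6.2] and to the relative entropy of [8]. Lemma 5.2 is Campanato's argument [2].

The model problem and the domain paths are defined in § 2 and § 3, the theorems are stated in § 4, and all proofs are gathered in § 5.

## 2 A model shape optimization problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $r$ a smooth function, and $\alpha>0$. We consider the compliance $J(\Omega)=\int_\Omega ru\,dV$, where

$$
-\Delta u=r\quad\text{in }\Omega,\qquad \alpha u+\partial_nu=0\quad\text{on }\partial\Omega. \tag{2.1}
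$$

This is the problem of [1, § 2] without its fixed Dirichlet part, which is dropped because a Delfour dilation moves the whole boundary. Put

$$
a_\Omega(v,z)=\int_\Omega\nabla v\cdot\nabla z\,dV+\alpha\int_{\partial\Omega}vz\,dS,\qquad L_\Omega(v)=2\int_\Omega rv\,dV-a_\Omega(v,v).
$$

For any $v\in H^1(\Omega)$, completing the square gives

$$
J(\Omega)=L_\Omega(v)+\|R\|^2,\qquad R(z)=\int_\Omega rz\,dV-a_\Omega(v,z), \tag{2.2}
$$

where the norm is dual to the one defined by $a_\Omega$. We will use the Schauder estimate for the conormal problem [13, Ch. 5]: if $\partial\Omega$ is of class $C^{1,\theta}$, $0<\theta<1$, then $u\in C^{1,\theta}(\overline\Omega)$.

## 3 Shape functions and domain paths

Throughout, $0<\theta<1$. Hölder spaces carry their global norms, and *smooth* functions have bounded derivatives of all orders. A *level-set function* is a $\phi\in C^1(\mathbb R^d)$ such that $\Omega=\{\phi<0\}$ is nonempty, $\phi$ exceeds a positive constant outside a bounded set, and $\nabla\phi\ne0$ on $\Gamma=\{\phi=0\}$. We denote by $n$ the outward normal, by $\kappa$ the summed curvature, and by $b=b_\Omega$ the signed distance function, negative in $\Omega$. The shape function of main interest is

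$$
J_2(\Omega)=J_2(\phi)=\int_\Gamma f\,dS .
$$

For $f=1$, it is the perimeter $P$.

Along the transformations $x\mapsto x+tV(x)$, with $V$ and $f$ smooth, the derivative is

$$
\int_\Gamma\big(V\cdot\nabla f+f\,\nabla_{\rm T}\cdot V\big)\,dS \tag{3.1}
$$

for every Lipschitz boundary, where $\nabla_{\rm T}\cdot V$ is the tangential divergence. The two dilation paths are

$$
\Omega_t=\{b+t<0\}\quad\text{(Delfour)},\qquad \Omega_t=\{\phi+tw<0\}\quad\text{(level set)}, \tag{3.2}
$$

with $w$ smooth and $\Gamma_t=\partial\Omega_t$. As in [1], we write $dJ_2(\Omega;\partial\Omega)$ and $dJ_2(\phi;w)$ for the derivatives as $t\to0^+$. For smooth $\phi$, they are

$$
dJ_2(\Omega;\partial\Omega)=-\int_\Gamma(\partial_nf+\kappa f)\,dS,\qquad
dJ_2(\phi;w)=-\int_\Gamma(\partial_nf+\kappa f)\frac{w}{|\nabla\phi|}\,dS. \tag{3.3}
$$

To give these expressions a meaning for $\phi\in C^{1,\theta}$, let $\phi^\ell$ be the convolution of $\phi$ with an even mollifier of width $\ell$. Then

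$$
|\phi^\ell-\phi|\le C\ell^{1+\theta},\qquad|\nabla(\phi^\ell-\phi)|\le C\ell^\theta,\qquad|D^k\phi^\ell|\le C\ell^{1+\theta-k}\quad(k=2,3). \tag{3.4}
$$

The domain, boundary, and signed distance function belonging to $\phi^\ell$ are $\Omega^\ell$, $\Gamma^\ell$, and $b^\ell$.

Finally, $e$ is the first coordinate vector and $\omega=1-(n\cdot e)^2$. This weight is nonnegative and does not vanish identically on $\Gamma$.

## 4 Smoothness required by surface dilations

### 4.1 Delfour dilations

**Theorem 4.1.** *Let $s=2\theta/(1-\theta)$, and consider the Delfour path.*

*(i) Let $\phi\in C^{1,\theta}$ and $f\in C^q$, where $q>1$ is not an integer, and put $\sigma=\min(s,q)$. There are numbers $c_k$ such that*

$$
J_2(\Omega_t)=\sum_{0\le k<\sigma}c_kt^k+O(|t|^\sigma)\qquad\text{as }t\to0,
$$

*with an extra factor $|\log|t||$ in the remainder if $\sigma$ is an integer. If $\theta>1/3$, the two-sided derivative at $t=0$ exists, and*

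$$
dJ_2(\Omega;\partial\Omega)=-\lim_{\ell\to0}\int_{\Gamma^\ell}(\partial_nf+\kappa f)\,dS. \tag{4.1}
$$

*(ii) Arbitrarily close in $C^{1,\theta}$ to any smooth level-set function, there is a $\phi$ for which no polynomial $p$ satisfies $P(\Omega_t)=p(t)+o(t^s)$ as $t\to0^+$. In particular, for $\theta\le1/3$, the perimeter has no finite one-sided derivative.*

Thus the perimeter has an expansion with remainder $o(t^k)$ for all $C^{1,\theta}$ domains exactly when $\theta>k/(k+2)$. This holds in every dimension $d\ge2$.

### 4.2 Dilation through level sets

**Theorem 4.2.** *(i) Let $\phi,f\in C^{1,\theta}$ with $\theta>1/2$, and let $w$ be smooth. Then*

$$
J_2(\phi+tw)=J_2(\phi)+t\,dJ_2(\phi;w)+O(|t|^{2\theta}),\qquad dJ_2(\phi;w)=dJ_2(\phi^\ell;w)+O(\ell^{2\theta-1}),
$$

*where $dJ_2(\phi^\ell;w)$ is given by (3.3).*

*(ii) Let $\Omega$ be any smooth bounded domain, $0<\theta<1$, and $\lambda>0$. There is a level-set function $\phi\in C^{1,\theta}$ for this same domain, with $\nabla\phi=n$ on $\Gamma$, such that for every smooth $f$,*

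$$
J_2(\phi+t)=J_2(\phi)-t\int_\Gamma(\partial_nf+\kappa f)\,dS+\lambda|t|^{2\theta}\int_\Gamma f\omega\,dS+o(|t|^{2\theta}). \tag{4.2}
$$

For $\theta>1/2$, expansion (4.2) shows that the remainder in (i) is sharp. For $\theta<1/2$, it gives $dP(\phi;1)=+\infty$. At $\theta=1/2$, the one-sided derivative exists and every term in (3.3) makes classical sense, but the formula is false. For the unit disk, we obtain $dP(\phi;1)=(\lambda-2)\pi$ instead of $-2\pi$.

### 4.3 Fictitious-domain discretizations

Let $d=2$ or $3$, and let $\mathscr T_h$ be a shape-regular, quasi-uniform family of simplicial meshes of a polyhedral hold-all $D\supset\overline\Omega$. Denote by $W_h$ the continuous piecewise-linear functions and by $I_h$ the nodal interpolant. We call $\phi_h\in W_h$ *admissible* if none of its nodal values vanishes, which is assumption 6.4 of [1].

Let $\phi_h$ be admissible, with zero set $\Gamma_h\subset D$, and let $f$ be smooth. Theorem 6.11 of [1] states that

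$$
dJ_2(\phi_h;w_h)=-\int_{\Gamma_h}\partial_nf\,\frac{w_h}{|\nabla\phi_h|}\,dS-\sum_S\int_{\Gamma_h\cap S}f\,n^S\cdot(m_1+m_2)\frac{w_h}{|\partial_{n^S}\phi_h|}\,d\gamma. \tag{4.3}
$$

The sum runs over the mesh faces. The vectors $m_1,m_2$ are the outward co-normals of the two flat pieces of $\Gamma_h$ that meet in $S$, and $n^S$ is the outward unit normal of $\Gamma_h\cap S$ within $S$. For $d=2$, the last integral is a point value. The formula is proved in [1] for nodal basis functions $w_h$. It extends to all of $W_h$ by linearity, since $J_2$ depends smoothly on nonzero nodal values.

**Theorem 4.3.** *The following holds on every such mesh family, for all sufficiently small $h$.*

*(i) Let $\phi\in C^{1,\theta}$ with $\theta>1/2$, and let $f,w$ be smooth. If $\phi_h$ is admissible and $\|\phi_h-\phi\|_{L^\infty(D)}=O(h^{1+\theta})$, then*

$$
|dJ_2(\phi_h;I_hw)-dJ_2(\phi;w)|\le Ch^{2\theta-1}.
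$$

*(ii) Let $\phi$ be any smooth level-set function and $0<\theta<1$. For either choice of sign, there are a constant $c>0$ and admissible $\phi_h$ with $\|\phi_h-\phi\|_{L^\infty(D)}+h\|\nabla(\phi_h-\phi)\|_{L^\infty(D)}=O(h^{1+\theta})$ such that*

$$
\pm\big(dP(\phi_h;1)-dP(\phi;1)\big)\ge c\,h^{2\theta-1}.
$$

On the polyhedra of part (ii), lemma 5.1 below shows that the perimeter converges at the rate $h^{2\theta}$, and that the transformation derivative (3.1) converges at the rate $h^\theta$. The loss is therefore caused by the choice of domain path.

Since the signed distance function has the better threshold $1/3$, one might expect reinitialization to be a remedy. To test this, let $\mathscr T_h^\diamond$ be the usual triangulation of a planar square grid, rotated by $45^\circ$. Its nodes are $(ih,(k+\tfrac12)h)$ with $i+k$ even, and each triangle has a horizontal hypotenuse.

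**Theorem 4.4.** *(i) Let $1/3<\theta<1/2$. There are a simply connected planar $C^{1,\theta}$ domain and a sequence $h_j\to0$ such that, on the meshes $\mathscr T^\diamond_{h_j}$, the functions $I_{h_j}b$ are admissible and*

$$
dP(\Omega;\partial\Omega)=-2\pi,\qquad dP(I_{h_j}b;1)\to+\infty .
$$

*(ii) On the mesh families of theorem 4.3, let $\phi\in C^{1,\theta}$ with $\theta>1/3$, let $f$ be smooth, and take $\ell=h^{1/(1+\theta)}$. If $\phi_h$ is admissible and $|\phi_h-I_hb^\ell|\le h^2$, then for small $h$,*

$$
|dJ_2(\phi_h;1)-dJ_2(\Omega;\partial\Omega)|\le Ch^{(3\theta-1)/(1+\theta)} .
$$

Reinitialization alone thus fails, but it succeeds after the boundary has been smoothed at a suitable scale coarser than the mesh.

### 4.4 Shape calculus for the model problem

**Theorem 4.5.** *(i) Let $\phi\in C^{1,\theta}$. Consider either the Delfour path with $\theta>1/3$, or the level-set path with $\theta>1/2$ and smooth $w\ge0$. Put $\beta=1$ or $\beta=w/|\nabla\phi|$, respectively. Then*

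$$
\lim_{t\to0^+}\frac{J(\Omega_t)-J(\Omega)}t=-\int_\Gamma(2ru-|\nabla u|^2)\beta\,dS-\alpha\,dJ_2, \tag{4.4}
$$

*where $dJ_2$ is the derivative in theorem 4.1 or 4.2, with $f$ a $C^{1,\theta}$ extension of $u^2$.*

*(ii) Let $r>0$. There is a $C^{1,1/3}$ domain for which the difference quotient in (4.4) has no finite limit along the Delfour path. For the function $\phi$ of theorem 4.2(ii) with $\theta=1/2$, and for $w=1$, the limit exists. It differs from the classical value, obtained by inserting (3.3) in (4.4), by $-\alpha\lambda\int_\Gamma u^2\omega\,dS\ne0$.*

*Remark 4.6.* These are worst-case statements over Hölder classes. Theorems 4.3 and 4.4 concern a fixed integrand and smooth directions. They make no claim about single nodal directions or about a discretized state equation.

## 5 Proofs

### 5.1 Preliminaries

We use three elementary geometric facts.

**(G1)** Fix a level-set function. Finitely many cylinders cover its zero set such that, in each of them, the zero set of every function sufficiently close to it in $W^{1,\infty}$ is a graph with bounded Lipschitz constant. For such surfaces, the areas, the trace and extension constants, and the coercivity constant of $a_\Omega$ are uniformly controlled. A layer of width $\eta$ around one of them has volume at most $C\eta$. If two of the functions differ by at most $\eta$, their signed distance functions differ by at most $C\eta$.

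**(G2)** If such a function is $C^1$, its parallel surfaces $\{b=-t\}$, for small $|t|$, are graphs of the same kind. Indeed, almost everywhere $\nabla b(x)=n(y)$, where $y\in\Gamma$ is nearest to $x$. At a point $x$ where the parallel surface has a tangent plane, the ball of radius $|t|$ about $y$ touches it. Hence the normal at $x$ is $n(y)$, and $x=y-tn(y)$.

**(G3)** If the function is smooth, with second derivatives bounded by $\Lambda\ge1$, Taylor's formula shows that balls of radius comparable to $1/\Lambda$ touch $\Gamma$ from both sides. Therefore $b$ is smooth, with $|D^2b|\le C\Lambda$, in a tube $\{|b|\le\rho\}$, $\rho=c/\Lambda$. For $|t|\le\rho$, the Delfour path satisfies

$$
J_2(\Omega_t)=\int_\Gamma f(y-tn(y))\prod_{i=1}^{d-1}(1-t\kappa_i(y))\,dS(y), \tag{5.1}
$$

where the principal curvatures satisfy $|t\kappa_i|\le1/2$.

**Lemma 5.1.** *Let $U,U'$ be bounded Lipschitz domains, and let $X$ be a Lipschitz unit vector field near their boundaries and their symmetric difference $U\triangle U'$. For $f\in W^{1,1}(\mathbb R^d)$,*

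$$
\int_{\partial U'}f\,dS-\int_{\partial U}f\,dS=\frac12\int_{\partial U'}f|n-X|^2dS-\frac12\int_{\partial U}f|n-X|^2dS+\int(1_{U'}-1_U)\nabla\cdot(fX)\,dV .
$$

*Proof.* Use $1=X\cdot n+\frac12|n-X|^2$ on both boundaries and apply the divergence theorem. □

In most applications $X=n$ on $\partial U$, so that the second term on the right vanishes.

**Lemma 5.2.** *Let $\sigma>0$. Suppose that for each small $T>0$ there is a polynomial $p_T(t)=\sum_kc_k(T)t^k$, of degree bounded independently of $T$, with $|F-p_T|\le CT^\sigma$ on $[-T,T]$. Then $c_k(T)=c_k+O(T^{\sigma-k})$ for $k<\sigma$, and*

$$
F(t)=\sum_{k<\sigma}c_kt^k+O(|t|^\sigma),
$$

*with an extra logarithm if $\sigma$ is an integer.*

*Proof.* Let $T/2\le T'\le T$. Then $|p_T-p_{T'}|\le CT^\sigma$ on $[-T/2,T/2]$. Equivalence of norms on polynomials gives $|c_k(T)-c_k(T')|\le CT^{\sigma-k}$. Summing over dyadic scales proves the claim about $c_k(T)$ for $k<\sigma$. It also gives $c_k(T)=O(T^{\sigma-k})$ for $k>\sigma$, and $c_k(T)=O(|\log T|)$ for $k=\sigma$. Now take $T=|t|$. □

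**Lemma 5.3.** *Let $\psi_k\to\phi$ in $C^1$, where $\phi$ is a level-set function, and let $\mu_k\to\infty$. If $g$ is continuous and vanishes at the points of $\Gamma$ where $\omega=0$, then*

$$
\int_{\{\psi_k=0\}}g\cos(\mu_kx_1)\,dS\to0.
$$

*Proof.* By uniform approximation near $\Gamma$ and a partition of unity, we may assume that $g$ is supported in a small box where $\partial_j\phi\ne0$ for some $j\ne1$. The surfaces are then graphs over the remaining coordinates, which include $x_1$. In these coordinates, the densities $g\,dS$ converge uniformly. The Riemann–Lebesgue lemma applies. □

The examples will produce the constant

$$
A=\frac14\int_\Gamma\frac{\omega}{|\nabla\phi|^2}\,dS>0 .
$$

### 5.2 Delfour dilations

*Proof of theorem 4.1(i).* Apply (G3) to $\phi^\ell$, so that $\rho=c\ell^{1-\theta}$. Put $T=\rho/2$ and $X=\nabla b^\ell$, and let $|t|\le T$. We compare $\Omega_t$ with the parallel set $\Omega^\ell_t$ of $\Omega^\ell$.

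By (G2), almost every $x\in\Gamma_t$ has the form $x=y-tn(y)$, and the normal at $x$ is $n(y)$. By (3.4), there is a $y'\in\Gamma^\ell$ with

$$
|y-y'|\le C\ell^{1+\theta},\qquad|n(y)-X(y')|\le C\ell^\theta .
$$

The point $x'=y'-tX(y')$ satisfies $X(x')=X(y')$ and

$$
|x-x'|\le C\ell^{1+\theta}+CT\ell^\theta\le C\ell .
$$

Since $\ell=o(\rho)$, the segment from $x$ to $x'$ lies in the tube, where $|\nabla X|\le C\ell^{\theta-1}$. Consequently $|n-X|\le C\ell^\theta$ on $\Gamma_t$.

Moreover $|b-b^\ell|\le C\ell^{1+\theta}$, so $|\Omega_t\triangle\Omega^\ell_t|\le C\ell^{1+\theta}$. Lemma 5.1 now yields

$$
|J_2(\Omega_t)-J_2(\Omega_t^\ell)|\le C\ell^{2\theta}+C\ell^{1+\theta}\ell^{\theta-1}\le CT^s .
$$

In formula (5.1) for $\Omega^\ell$, replace $f(y-tn)$ by its Taylor polynomial in $t$ of degree $\lfloor q\rfloor$. The error is $O(T^q)$. The result is a polynomial $p_T$ of bounded degree, with linear coefficient $-\int_{\Gamma^\ell}(\partial_nf+\kappa f)\,dS$. Lemma 5.2 proves the expansion. If $\theta>1/3$, then $\sigma>1$, and the lemma also proves (4.1). □

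*Proof of theorem 4.1(ii).* Let $\phi_0$ be smooth and $\varepsilon>0$ small. Take $\ell_1\le1$ and $\ell_{j+1}\le\ell_j/(j+1)$, and define

$$
\phi_j=\phi_0+\varepsilon\sum_{i=1}^j\ell_i^{1+\theta}\cos(x_1/\ell_i),\qquad\phi=\lim_{j\to\infty}\phi_j. \tag{5.2}
$$

Splitting the series at the scale $|x-x'|$ shows that $\|\phi-\phi_0\|_{C^{1,\theta}}\le C\varepsilon$.

Fix an integer $N>\max(s,d-1)$ and a large constant $M$, to be chosen below. For large $j$, write

$$
\ell=\ell_j,\qquad\tau=M\ell^{1-\theta},\qquad U=\{\phi_{j-1}<0\},\qquad X=\nabla b_U .
$$

The second derivatives of $\phi_{j-1}$ are bounded by $\Lambda=C\ell_{j-1}^{\theta-1}=o(\ell^{\theta-1})$, and $|b-b_U|\le\eta=C\ell^{1+\theta}$. Hence $\Lambda\tau\to0$ and $\Lambda\eta=o(\ell^{2\theta})$. For $0\le t\le N\tau$, lemma 5.1 gives

$$
P(\Omega_t)-P(U_t)=\frac12\int_{\Gamma_t}|n-X|^2\,dS+o(\ell^{2\theta}). \tag{5.3}
$$

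First let $t=0$. On $\Gamma$,

$$
X=\frac{\nabla\phi_{j-1}}{|\nabla\phi_{j-1}|}+O(\Lambda\eta),\qquad\nabla\phi=\nabla\phi_{j-1}-\varepsilon\ell^\theta\sin(x_1/\ell)\,e+o(\ell^\theta).
$$

Therefore $|n-X|^2=\varepsilon^2\ell^{2\theta}\big(\omega|\nabla\phi|^{-2}\sin^2(x_1/\ell)+o(1)\big)$. By lemma 5.3,

$$
\frac12\int_\Gamma|n-X|^2\,dS=\varepsilon^2\ell^{2\theta}(A+o(1)). \tag{5.4}
$$

Next let $\tau\le t\le N\tau$, and let $x\in\Gamma_t$ be a point with a normal $n$. By (G2), the point $y=x+tn$ lies on $\Gamma$, so $b_U(y)\ge-\eta$. The point $z=x+tX(x)$ satisfies $b_U(z)=b_U(x)+t\le\eta$ and $\nabla b_U(z)=X(x)$. Expanding $b_U$ about $z$, we find

$$
-\eta\le b_U(y)\le\eta+tX\cdot(n-X)+C\Lambda t^2|n-X|^2=\eta-t\big(\tfrac12-C\Lambda t\big)|n-X|^2 .
$$

Thus, for large $j$,

$$
|n-X|^2\le8\eta/t\le C\ell^{2\theta}/M\qquad\text{on }\Gamma_t, \tag{5.5}
$$

with $C$ independent of $M$.

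Now form the $N$th forward difference of (5.3) at $t=0$ with step $\tau$. By (5.1), $P(U_t)$ is a polynomial of degree less than $N$, so it drops out. Choose $M$ so large that (5.4) dominates the $N$ terms estimated by (5.5). The difference of $P(\Omega_t)$ then has modulus at least $c\ell^{2\theta}=c'\tau^s$.

If $P(\Omega_t)=p(t)+o(t^s)$, we could take $p$ of degree at most $s<N$, and the difference would be $o(\tau^s)$. This is a contradiction. □

### 5.3 Dilation through level sets

We first bound the second derivative along a smooth path. Let $\psi$ and $f$ be smooth, put $F(t)=J_2(\psi+tw)$, and let $\nu=-w/|\nabla(\psi+tw)|$ be the normal speed. Denote by a dot the derivative along normal trajectories, and by $\mathrm{II}$ the second fundamental form.

We differentiate $F'=\int_{\Gamma_t}(\partial_nf+\kappa f)\nu\,dS$ using the standard identities $\dot n=-\nabla_{\rm T}\nu$ and $\dot\kappa=-\Delta_{\rm T}\nu-|\mathrm{II}|^2\nu$. After an integration by parts,

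$$
F''=\int_{\Gamma_t}\Big[f|\nabla_{\rm T}\nu|^2+(\partial_nf+\kappa f)(\dot\nu+\kappa\nu^2)+\big(D^2f(n,n)+\kappa\,\partial_nf-f|\mathrm{II}|^2\big)\nu^2\Big]dS .
$$

No third derivative of $\psi$ occurs, and second derivatives enter at most quadratically. Hence, if $\psi$ is as in (G1), $f$ is bounded in $C^1$, and $|D^2\psi|,|D^2f|\le\Lambda$ with $\Lambda\ge1$, then for small $|t|$,

$$
|F''(t)|\le C\Lambda^2. \tag{5.6}
$$

*Proof of theorem 4.2(i).* Let $F_\ell(t)$ be the integral of the mollified function $f^\ell$ over $\{\phi^\ell+tw=0\}$. Apply lemma 5.1 with $X$ the normalized gradient of $\phi^\ell+tw$. By (3.4), and since $|f-f^\ell|\le C\ell^{1+\theta}$,

$$
|J_2(\phi+tw)-F_\ell(t)|\le C\ell^{2\theta}.
$$

By (5.6), $|F_\ell''|\le C\ell^{2\theta-2}$. The affine function $F_\ell(0)+tF_\ell'(0)$ therefore approximates $J_2(\phi+tw)$ within $C\ell^{2\theta}$ on $[-\ell,\ell]$.

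Lemma 5.2, with $T=\ell$ and $\sigma=2\theta$, gives the expansion, together with $F_\ell'(0)=dJ_2(\phi;w)+O(\ell^{2\theta-1})$. Replacing $f^\ell$ by $f$ in $F_\ell'(0)$ costs only $O(\ell^\theta)$. □

*Proof of theorem 4.2(ii).* Let $\phi_0$ be a smooth level-set function for $\Omega$ that equals $b$ near $\Gamma$. Choose $\chi\in C_c^\infty(\frac12,2)$ with $\sum_{j\in\mathbb Z}\chi(2^jz)^2=1$ for $z>0$. Put $\zeta(z)=|z|^\theta\chi(|z|)$ and $\ell_j=2^{-j}$, and define

$$
\phi=\phi_0+2\sqrt\lambda\sum_{j\ge j_0}\ell_j^{1+\theta}\,\zeta(\phi_0/\ell_j)\cos(x_1/\ell_j).
$$

The $k$th derivatives of the $j$th term are $O(\ell_j^{1+\theta-k})$, so $\phi\in C^{1,\theta}$. At each point at most two terms are nonzero, and they have $\ell_j$ comparable to $|\phi_0|$. Hence

$$
|\phi-\phi_0|\le C|\phi_0|^{1+\theta},\qquad|\nabla(\phi-\phi_0)|\le C|\phi_0|^\theta .
$$

For large $j_0$, it follows that $\phi$ is a level-set function for $\Omega$ with $\nabla\phi=n$ on $\Gamma$.

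Let $X=\nabla b$. On $\{\phi=-t\}$ we have $b=-t+O(|t|^{1+\theta})$, and therefore

$$
\nabla\phi=\big(1+O(|t|^\theta)\big)X-2\sqrt\lambda\,|t|^\theta Z_t\,e+O(|t|^{2\theta}),\qquad Z_t=\sum_j\chi(|t|/\ell_j)\sin(x_1/\ell_j).
$$

This gives

$$
|n-X|^2=4\lambda|t|^{2\theta}\big((1-(X\cdot e)^2)Z_t^2+o(1)\big).
$$

The function $Z_t^2$ equals $1/2$ plus at most four cosines in $x_1$, with bounded coefficients and frequencies at least $c/|t|$. Lemma 5.3 shows that

$$
\frac12\int_{\{\phi=-t\}}f|n-X|^2\,dS=\lambda|t|^{2\theta}\int_\Gamma f\omega\,dS+o(|t|^{2\theta}). \tag{5.7}
$$

Apply lemma 5.1 to $\{b<-t\}$ and $\{\phi<-t\}$. Its volume term is $O(|t|^{1+\theta})=o(|t|^{2\theta})$. Expanding the integral over $\{b=-t\}$ by (5.1) gives (4.2). □

### 5.4 The discrete fictitious-domain case

At a ridge $\Gamma_h\cap S$, let $n_1,n_2$ be the normals of the adjacent pieces, $g_1,g_2$ the corresponding values of $|\nabla\phi_h|$, and $\vartheta$ the turning angle, positive at convex ridges. Then

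$$
m_1+m_2=\tan(\vartheta/2)(n_1+n_2),\qquad n^S\cdot n_k=\partial_{n^S}\phi_h/g_k,
$$

and $\partial_{n^S}\phi_h>0$. Formula (4.3) thus becomes

$$
dJ_2(\phi_h;w_h)=-\int_{\Gamma_h}\partial_nf\frac{w_h}{|\nabla\phi_h|}\,dS-\sum_S\int_{\Gamma_h\cap S}fw_h\tan\frac\vartheta2\,\Big(\frac1{g_1}+\frac1{g_2}\Big)\,d\gamma. \tag{5.8}
$$

In this form, nothing degenerates when $\Gamma_h$ is nearly parallel to a mesh face.

**Lemma 5.4.** *Let the zero set $\Sigma$ of $\psi$ be a surface as in (G1). Suppose that, within distance $3h$ of $\Sigma$, the function $\psi$ is smooth and*

$$
c\le|\nabla\psi|\le C,\qquad|D^2\psi|\le\Lambda,\qquad|D^3\psi|\le\Lambda/h,
$$

*where $\Lambda\ge1$ and $\Lambda h$ is small. Let $\phi_h$ be admissible, satisfy $|\phi_h-\psi|\le C\Lambda h^2$ in this layer, and have the sign of $\psi$ elsewhere. Then, for smooth $f$ and $w$,*

$$
|dJ_2(\phi_h;I_hw)-dJ_2(\psi;w)|\le C\Lambda^2h .
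$$

*Proof.* The surface $\Gamma_h$ lies within $C\Lambda h^2$ of $\Sigma$. Interpolation and inverse estimates give $|\nabla(\phi_h-\psi)|\le C\Lambda h$ on the cut elements. In particular, $|\vartheta|\le C\Lambda h$.

Put $X=\nabla\psi/|\nabla\psi|$ and $V=-w\nabla\psi/|\nabla\psi|^2$. On each piece of $\Gamma_h$,

$$
-\frac{I_hw}{|\nabla\phi_h|}=V\cdot n+O(\Lambda h).
$$

We insert this in (5.8). The error in each ridge integrand is $O(\Lambda^2h^2)$. There are $O(h^{1-d})$ cut elements, so the ridges have total measure $O(h^{-1})$. Thus

$$
\begin{aligned}
dJ_2(\phi_h;I_hw)&=\int_{\Gamma_h}\partial_nf\;V\cdot n\,dS+\sum_S\int_{\Gamma_h\cap S}fV\cdot(m_1+m_2)\,d\gamma+O(\Lambda^2h)\\
&=\int_{\Gamma_h}\big(V\cdot\nabla f+f\,\nabla_{\rm T}\cdot V\big)\,dS+O(\Lambda^2h),
\end{aligned}
$$

where the second equality is the divergence theorem on each flat piece.

The last integrand differs by $O(\Lambda^2h)$ from

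$$
G=V\cdot\nabla f+f\big(\nabla\cdot V-X\cdot(\nabla V)X\big).
$$

This function satisfies $|G|\le C\Lambda$, $|\nabla G|\le C\Lambda/h$, and $\int_\Sigma G\,dS=dJ_2(\psi;w)$. By lemma 5.1, its integrals over $\Gamma_h$ and $\Sigma$ differ by at most

$$
C\Lambda(\Lambda h)^2+C\Lambda h^2(\Lambda/h+\Lambda^2)\le C\Lambda^2h. \qquad\square
$$

*Proof of theorem 4.3.* For (i), apply lemma 5.4 to $\psi=\phi^\ell$ with $\ell=h$ and $\Lambda=Ch^{\theta-1}$. Then use theorem 4.2(i).

For (ii), let $\ell=Mh$, with $M\ge1$ to be chosen, and put

$$
\psi=\phi+\ell^{1+\theta}\big(1\mp\sin(\phi/\ell)\big)\cos(x_1/\ell).
$$

Then $|D^k\psi|\le C\ell^{1+\theta-k}$ for $k=2,3$. For $|z|\le1$, define

$$
E_\ell(z)=\ell^{-2\theta}\big(P(\psi+\ell z)-P(\phi+\ell z)\big).
$$

On $\{\psi+\ell z=0\}$ we have $\phi/\ell=-z+O(\ell^\theta)$, and hence

$$
\nabla\psi=\big(1+O(\ell^\theta)\big)\nabla\phi-\ell^\theta(1\pm\sin z)\sin(x_1/\ell)\,e+O(\ell^{2\theta}).
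$$

Lemmas 5.1 and 5.3, with $X=\nabla\phi/|\nabla\phi|$, show that $E_\ell(z)\to A(1\pm\sin z)^2$. By (5.6), $E_\ell''$ is uniformly bounded. Therefore $E_\ell'(0)\to\pm2A$, that is,

$$
dP(\psi;1)-dP(\phi;1)=\ell^{2\theta-1}(\pm2A+o(1)).
$$

Let $\phi_h$ be $I_h\psi$ plus a constant of modulus at most $h^2$, chosen so that $\phi_h$ is admissible. Lemma 5.4, with $\Lambda=C\ell^{\theta-1}$, gives

$$
|dP(\phi_h;1)-dP(\psi;1)|\le C\ell^{2\theta-2}h=(C/M)\,\ell^{2\theta-1},
$$

where $C$ is independent of $M$. Fixing $M\ge C/A$ proves the lower bound. The bounds on $\phi_h-\phi$ follow from the definition of $\psi$. □

*Proof of theorem 4.4(i).* Start from a stadium whose upper side is $[-1,1]\times\{0\}$. For $j\ge1$, let $Q_j=[4^{-j},2\cdot4^{-j}]$, and put

$$
\chi_j(x)=(x-4^{-j})^3(2\cdot4^{-j}-x)^3\,1_{Q_j}(x),\qquad\xi_j(x)=h_j^{1+\theta}\chi_j(x)\sin\frac{\pi x}{2h_j}.
$$

Let $\Omega^{(j)}$ be the domain obtained by replacing the upper side with the graph of $\xi_1+\dots+\xi_j$. If $h_{j+1}\le h_j/2$, the limit domain $\Omega$ is simply connected and of class $C^{1,\theta}$. Formula (4.1) then gives $dP(\Omega;\partial\Omega)=-2\pi$.

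We choose the $h_j$ inductively. Suppose that the $C^{1,1}$ domain $\Omega^{(j-1)}$ is fixed. Write $h=h_j$ and $\phi_h=I_hb_{\Omega^{(j)}}$. As $h$ varies, each node moves along a nonhorizontal ray from the origin, and this ray meets the piecewise analytic curve $\partial\Omega^{(j-1)}$ in finitely many points. Also $|\xi_j|<h/2$. So $\phi_h$ is admissible for all but countably many small $h$.

For small $h$, the zero set of $\phi_h$ is a simple closed polygon, whose turning angles sum to $2\pi$. By (5.8),

$$
dP(\phi_h;1)+2\pi=\sum_{\text{vertices}}\Big[\vartheta\Big(1-\frac1{2g_1}-\frac1{2g_2}\Big)+O(|\vartheta|^3)\Big]. \tag{5.9}
$$

There are $O(1/h)$ vertices. At those farther than $10h$ from $Q_j\times\{0\}$, both $\vartheta$ and $g_k-1$ are $O(h)$, with constants depending on $\Omega^{(j-1)}$. Their total contribution tends to zero with $h$.

Near $Q_j\times\{0\}$, the boundary runs between the node rows $x_2=\pm h/2$ and has slope $O(h^\theta)$. At the nodes of these rows,

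$$
\phi_h=x_2-\xi_j(x_1)+O(h^{1+2\theta}).
$$

Put $z_i=\xi_j(ih)/h$. For even $i$, corresponding to the upper row, $z_i=0$. For odd $i$, corresponding to the lower row, $z_{i+2}=-z_i+O(h^{1+\theta})$. Let $K_i$ be the triangle between the rows whose apex has abscissa $ih$. For odd $i$, up to errors $O(h^{2\theta})$,

$$
\nabla\phi_h|_{K_{i-1}}=(-z_i,1),\qquad\nabla\phi_h|_{K_i}=(0,1+z_i),\qquad\nabla\phi_h|_{K_{i+1}}=(z_i,1).
$$

The two vertices of the polygon on $\partial K_i$ therefore have $\vartheta=z_i+O(h^{2\theta})$, and each contributes $z_i^2/2+O(h^{3\theta})$ to (5.9). Summing over odd $i$ gives

$$
dP(\phi_h;1)+2\pi=\frac12h^{2\theta-1}\Big(\int\chi_j^2\,dx+o(1)\Big)\qquad\text{as }h\to0 .
$$

Since $\theta<1/2$, we can choose $h_j$ so that $\phi_h$ is admissible and $dP(\phi_h;1)>j+1$.

Both properties persist under small changes of the nodal values. The later corrugations change the signed distance function by at most $C\sum_{k>j}h_k^{1+\theta}$. Choosing each $h_k$ small enough to preserve the properties at all earlier indices, we obtain admissibility and $dP(I_{h_j}b;1)>j$ for every $j$. □

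*Proof of theorem 4.4(ii).* Within distance $O(h)$ of $\Gamma^\ell$, the function $b^\ell$ is smooth. Its Hessian is $\mathrm{II}(I+b^\ell\,\mathrm{II})^{-1}$, with $\mathrm{II}$ evaluated at the nearest point of $\Gamma^\ell$. By (3.4), $|D^2b^\ell|\le C\ell^{\theta-1}$ and $|D^3b^\ell|\le C\ell^{\theta-2}$ there. Lemma 5.4 gives

$$
|dJ_2(\phi_h;1)-dJ_2(b^\ell;1)|\le C\ell^{2\theta-2}h=C\ell^{3\theta-1}.
$$

The number $dJ_2(b^\ell;1)$ is the coefficient $c_1(T)$ in the proof of theorem 4.1(i), where we may take $q>s$. By lemma 5.2, it differs from $dJ_2(\Omega;\partial\Omega)$ by $O(T^{s-1})=O(\ell^{3\theta-1})$. □

### 5.5 The model problem

*Proof of theorem 4.5(i).* Extend $u$ to a $C^{1,\theta}$ function on $\mathbb R^d$. By (2.2),

$$
J(\Omega_t)=L_{\Omega_t}(u)+\|R_t\|^2,\qquad R_t(z)=\int_{\Omega_t}rz\,dV-a_{\Omega_t}(u,z).
$$

The volume integrand $2ru-|\nabla u|^2$ in $L_{\Omega_t}(u)$ is continuous. Its integral has the derivative given by the first term in (4.4), by the coarea formula for the Delfour path and by the implicit function theorem for the level-set path. Theorems 4.1 and 4.2 apply to the boundary integral of $u^2\in C^{1,\theta}$. It remains to prove that $\|R_t\|^2=o(t)$.

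For both paths, $\Omega_t\subset\Omega$ and $E_t=\Omega\setminus\Omega_t\subset\{-Ct\le b\le0\}$. Almost every point of $\Gamma_t$ is within $Ct$ of a point of $\Gamma$ whose normal differs from its own by $O(t^\theta)$. Hence $|\partial_nu+\alpha u|\le Ct^\theta$ on $\Gamma_t$, and Green's formula gives

$$
|R_t(z)|\le Ct^\theta\|z\|_{L^2(\Gamma_t)}. \tag{5.10}
$$

By uniform extension, it suffices to consider $z\in H^1(\mathbb R^d)$ of norm one. Let $z^\mu$ be its mollification at scale $\mu$. The trace inequality $\|v\|_{L^2(\Sigma)}^2\le C\|v\|_{L^2}\|v\|_{H^1}$ holds uniformly for $\Sigma=\Gamma_t$ and for the parallel surfaces of $\Gamma$. On each such $\Sigma$,

$$
\|z-z^\mu\|_{L^2(\Sigma)}\le C\mu^{1/2},\qquad\|z^\mu\|_{L^2(\Sigma)}\le C,\qquad\|\nabla z^\mu\|_{L^2(\Sigma)}\le C\mu^{-1/2}.
$$

By (5.10), $|R_t(z-z^\mu)|\le Ct^\theta\mu^{1/2}$.

To estimate $R_t(z^\mu)$, subtract the state equation on $\Omega$. Apply lemma 5.1 to $uz^\mu$, with $X=\nabla\phi^\ell/|\nabla\phi^\ell|$ and $\ell\ge t$. Since $|n-X|\le C\ell^\theta$ on both $\Gamma$ and $\Gamma_t$,

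$$
\begin{aligned}
|R_t(z^\mu)|&\le C\int_{E_t}\big(|\nabla z^\mu|+\ell^{\theta-1}|z^\mu|\big)\,dV+C\ell^{2\theta}\Big(\int_\Gamma|z^\mu|\,dS+\int_{\Gamma_t}|z^\mu|\,dS\Big)\\
&\le C\big(t\mu^{-1/2}+t\ell^{\theta-1}+\ell^{2\theta}\big).
\end{aligned}
$$

The choices $\mu=t^{1-\theta}$ and $\ell=t^{1/(1+\theta)}$ give

$$
\|R_t\|^2\le C\big(t^{1+\theta}+t^{4\theta/(1+\theta)}\big),
$$

which is $o(t)$ for $\theta>1/3$. □

The examples require a counterpart of lemma 5.1 for the compliance.

**Lemma 5.5.** *Let $U,U',X$ be as in lemma 5.1, with $X=n$ on $\partial U$. Suppose that the state $u$ on $U$ has a Lipschitz extension to $\mathbb R^d$, and put $\delta=\|n-X\|_{L^\infty(\partial U')}$. Then*

$$
J(U')-J(U)=-\frac\alpha2\int_{\partial U'}u^2|n-X|^2\,dS+O\big(|U\triangle U'|+\delta^4\big).
$$

*The constant depends on $r$, $\alpha$, the $W^{1,\infty}$ norms of $u$ and $X$, and the constants in (G1) for $U'$.*

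*Proof.* Use (2.2) on $U'$ with $v=u$. Since $J(U)=L_U(u)$, lemma 5.1 shows that $L_{U'}(u)-J(U)$ equals the displayed integral plus $O(|U\triangle U'|)$.

For $z\in H^1(\mathbb R^d)$, the state equation on $U$ and lemma 5.1 give

$$
R(z)=\int(1_{U'}-1_U)\big(rz-\nabla u\cdot\nabla z-\alpha\nabla\cdot(uzX)\big)\,dV-\frac\alpha2\int_{\partial U'}uz\,|n-X|^2\,dS .
$$

The Cauchy–Schwarz and trace inequalities yield $\|R\|\le C(|U\triangle U'|^{1/2}+\delta^2)$. □

*Proof of theorem 4.5(ii).* Since $r>0$, the maximum principle and Hopf's lemma show that the state of a smooth domain is positive on its closure.

For the level-set example, apply lemma 5.5 to $U=\{b<-t\}$ and $U'=\{\phi<-t\}$. Its remainder is $O(t^{3/2})$. The states on the smooth domains $\{b<-t\}$ depend smoothly on $t$, so their compliance has the classical derivative, and (5.7) holds with $f=u^2$. This gives the stated extra term.

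For the Delfour example, use construction (5.2) with $\theta=1/3$ and $N=2$, and keep the notation of that proof. Let $u_0$ be a smooth extension of the state for $\phi_0$. On the smooth domains $U_t$, $0\le t\le2\tau$, the function $u_0$ satisfies both equations in (2.1) up to uniform errors that are as small as we please for small $\varepsilon$ and large $j$. The maximum principle, with the barrier $C-|x|^2$, shows that the states on these domains are uniformly close to $u_0$. They therefore lie between two positive constants independent of $j$ and $t$.

Let $C_j$ denote constants depending only on $U$, and thus only on $\ell_1,\dots,\ell_{j-1}$. For small $\ell=\ell_j$, the states on $U_t$ have extensions with Lipschitz constant $C_j$. The two positive bounds then hold also on $\Gamma_t$, after a change by a factor of two.

Apply lemma 5.5 to $U_t$ and $\Omega_t$ for $t=0,\tau,2\tau$. Its remainder is $O(C_j\ell^{4/3})$. The second difference of the smooth function $t\mapsto J(U_t)$ is $O(C_j\tau^2)=O(C_jM^2\ell^{4/3})$. Choose the $\ell_j$ so small that $C_j\ell_j^{2/3}\to0$. Estimates (5.4) and (5.5) now give

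$$
J(\Omega_{2\tau})-2J(\Omega_\tau)+J(\Omega)\le\big(-c\varepsilon^2+C/M+o(1)\big)\,\ell^{2/3}.
$$

For a sufficiently large fixed $M$, the right side is at most $-c'\tau$ for all large $j$, with $c'>0$. A finite one-sided derivative would make the left side $o(\tau)$. □
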